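# Surface Area Governs the Error of Total Variation Penalized Sparse Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the $l_1$ error of logistic regression on three-dimensional images with an $l_1$ penalty, an $l_2$ penalty, and either a total variation (TV) or a Graph Net (GN) penalty. For $n$ subjects, $m\ge n$ voxels and $k^*$ active voxels, Zhang, Cobzas, Wilman and Kong bounded this error by a multiple of $k^*\sqrt{\log m/n}$ for both models. We prove that, for TV and designs with short-range dependence, $k^*$ can be replaced by the number $s^*$ of jumps in the coefficient image. The new rate is minimax optimal. For compact constant regions it has order $(k^*)^{2/3}$ in the region size, whereas existing $l_2$ bounds give $(k^*)^{5/6}$. For Gaussian designs it holds even with far fewer subjects than active voxels. We also give a model in which the GN error stays proportional to $k^*$ under every choice of tuning parameters.**

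***Index Terms*—Sparse classification, logistic regression, total variation, Graph Net, minimax rates.**

## I. Introduction

Neuroimaging studies often fit a classifier to whole images and read its coefficients as a map of the anatomy that separates two populations. The accuracy of that map then matters as much as the accuracy of the predicted labels. To obtain spatially coherent maps, sparse classifiers are combined with a GN penalty [1] or a TV penalty [2].

Zhang *et al.* [3] compared the two, building on Bunea [4]. Put $\lambda_0=\sqrt{\log(m\vee n)/n}$. Their Theorem 1 gives an $l_1$ error of order $k^*\lambda_0$ for both penalties, with a smaller constant for TV. This is the order of the ordinary lasso, which ignores the positions of the voxels. Moreover, a comparison of two upper bounds does not show that either estimator is better.

Other analyses mainly concern squared error. Hebiri and van de Geer [5] treated quadratic smoothing penalties. Hütter and Rigollet [6] bounded the risk of TV denoising by the number of jumps. Bounds for TV regression with random designs were obtained by Wang and Zhu [7], by Li *et al.* [8], who include the logistic loss, and by Tran *et al.* [9]. For a well-conditioned design on a three-dimensional grid, [9] gives a squared $l_2$ error of order $\min\{s^*\lambda_0^2,\lambda_0\|\nabla\beta^*\|_1\}$ in linear regression. By Cauchy–Schwarz, the first term gives an $l_1$ error of order $\sqrt{k^*s^*}\lambda_0$ on the true support.

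Finer results exist when the signal is observed directly, without a design matrix. They include logistic TV estimation in one dimension [10], and adaptive and elementwise bounds for rectangles in two dimensions [11], [12]. In that setting linear Laplacian smoothing is known to be suboptimal [13]. To our knowledge, no $l_1$ bound of order $s^*\lambda_0$ was known for TV regression or classification.

This paper makes three contributions:

- we prove the $l_1$ rate $s^*\lambda_0$ for the TV estimator of [3], for regions of any shape, and show that it is minimax optimal;
- for Gaussian designs, we allow $\|\beta^*\|_1$ to grow and $n$ to be much smaller than $k^*$;
- we prove a lower bound of order $k^*\lambda_0$ for GN that holds simultaneously for all tuning parameters.

Our proof tests the optimality conditions against the sign of the error. This device comes from the $L^1$ theory of nonlinear differential equations [14], [15], and related level set arguments are used for denoising in [12]. The new steps make it work with a nondiagonal information matrix and a singular sample Hessian. The Gaussian argument is inspired by the gradient representations used for debiasing [16], [17] and by leave-one-out conditioning [18].

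Section II gives the model and results, and Section III discusses them. Proofs are in the appendices.

## II. Methods

### A. Sparse Classification With an Image-Based Penalty

Let $\Omega\subset\mathbb Z^3$ be any set of $m$ voxels. We observe $n\ge2$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x\in\mathbb R^\Omega$ is a row vector, $y\in\{-1,1\}$, and

$$\mathbb P(y\mid x)=\sigma(yx\beta^*),\qquad \sigma(t)=(1+e^{-t})^{-1},\qquad \beta^*\ne0.$$

As in the proofs of [3], we omit the intercept and average the loss. Thus $R_n(\beta)=n^{-1}\sum_i\ell(y_ix_i\beta)$, with $\ell(t)=\log(1+e^{-t})$.

Images are extended by zero outside $\Omega$, and $\nabla v$ lists the differences of $v$ across the edges of $\mathbb Z^3$. The TV estimator $\tilde\beta$ is any minimizer of

$$F(\beta)=R_n(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2+\lambda_3\|\nabla\beta\|_1,\tag{1}$$

where $\lambda_1,\lambda_2,\lambda_3\ge0$. The GN estimator uses $\|\nabla\beta\|_2^2$ in the last term.

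Let $I^*$ and $\tilde I$ be the supports of $\beta^*$ and $\tilde\beta$, and let $S^*$ be the support of $\nabla\beta^*$. Put $k^*=|I^*|$, $s^*=|S^*|$ and $B_u=\|\beta^*\|_\infty$. The perimeter of $E\subset\Omega$ is $\operatorname{per}(E)=\|\nabla1_E\|_1$. The lattice isoperimetric inequality $|E|\le\operatorname{per}(E)^{3/2}$ gives

$$(k^*)^{2/3}\le\operatorname{per}(I^*)\le s^*\le6k^*.\tag{2}$$

### B. Upper Bound on the Estimated Coefficients

Call a symmetric matrix $A$ **$\Lambda$-local** if there is a vector $\omega$ such that

$$\|(A-\operatorname{diag}\omega)1_E\|_2\le\Lambda\sqrt{\operatorname{per}(E)}\quad\text{for all }E\subset\Omega.\tag{3}$$

This says that a region interacts with its complement mainly through its surface. Let $H=\mathbb E[\sigma'(x\beta^*)x^Tx]$ be the Fisher information, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. We need only one of the following assumptions.

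*Assumption A:* For all $v$, $\|xv\|_{\psi_2}\le K\|v\|_2$. The matrix $H$ is $\Lambda$-local, $H\succeq\kappa I$, and $\|\beta^*\|_1\le D$.

*Assumption B:* The design is $x\sim N(0,\Sigma)$, where $\Sigma$ is $\Lambda$-local and $\kappa I\preceq\Sigma\preceq K^2I$. Also $\|\beta^*\|_1\|\beta^*\|_\infty\le D\|\beta^*\|_2$.

The signal condition in Assumption A is that of [3]. The one in Assumption B is weaker, and allows $\|\beta^*\|_1$ to be of order $\sqrt{k^*}$.

**Theorem 1:** *There are positive constants $C_0,c_0,C$, depending only on $K,\kappa,\Lambda,D$, with the following property. Let*

$$C_0\lambda_0\le\lambda_3\le1,\qquad\lambda_2\le1,\qquad\lambda':=\lambda_1+2\lambda_2B_u\le\lambda_3,$$

*and put $\Gamma=\lambda_3s^*+\lambda'k^*$. Suppose that Assumption A holds, or that Assumption B holds and*

$$\Gamma\min(\lambda_3,B_u)\le c_0\|\beta^*\|_2^2.\tag{4}$$

*Then, with probability at least $1-1/n$, every minimizer of (1) satisfies*

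$$\|\tilde\beta-\beta^*\|_1\le C\Gamma,\qquad\operatorname{per}(\tilde I\setminus I^*)\le C\Gamma/\lambda_3.\tag{5}$$

*In particular, if $\lambda_3=C_0\lambda_0$ and $\lambda'\le\lambda_3s^*/k^*$, then*

$$\|\tilde\beta-\beta^*\|_1\le2CC_0\,s^*\sqrt{\frac{\log(m\vee n)}n}.\tag{6}$$

The assumptions hold under familiar forms of spatial dependence.

**Proposition 2:** *(i) If $A$ is symmetric, $|A_{jl}|\le\varphi(j-l)$ and $\sum_{z\in\mathbb Z^3}\varphi(z)\|z\|_1^{1/2}\le\Lambda$, then $A$ is $\Lambda$-local.*

*(ii) Let $x$ be centered, with $|x_j|\le L$ and covariance at least $\kappa_0I$. Suppose that its restrictions to any two voxel sets at $l_\infty$ distance greater than $r$ are independent. If $\|\beta^*\|_1\le D$, then Assumption A holds with constants depending only on $L,\kappa_0,r,D$.*

*Remark 3:* Since $\Gamma\le7\lambda_3k^*$, the choice $\lambda_3=C_0\lambda_0$ never gives a worse order than [3]. For a bounded number of constant cubes or balls, (6) improves on it by a factor of order $(k^*)^{1/3}$. By (2), the condition $\lambda'\le\lambda_3m^{-1/3}$ always suffices for (6), so $s^*$ and $k^*$ need not be known.

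*Remark 4:* Suppose that $s^*\asymp(k^*)^{2/3}$ and that the nonzero coefficients have magnitude of order $(k^*)^{-1/2}$. Under Assumption B and the tuning of (6), condition (4) requires only $n\gtrsim(k^*)^{1/3}\log(m\vee n)$. The relative $l_1$ error is then $O((k^*)^{1/6}\lambda_0)$. The squared $l_2$ bound $\lambda_0\|\nabla\beta^*\|_1$ gives only the square root of this quantity, and only on $I^*$.

### C. Lower Bounds on the Estimated Coefficients

First, no estimator improves on (6). This follows from the usual packing argument for sparse regression [19].

**Theorem 5:** *Suppose that $\mathbb E(xv)^2\le K^2\|v\|_2^2$ for all $v$, that $n\le m$, and that $m$ exceeds an absolute constant. Let $\beta^\circ\ne0$ have $s\le m^{3/4}$ jumps. For every estimator $\hat\beta$ there is an image $\beta$ with at most $2s$ jumps and $\|\beta-\beta^\circ\|_1\le s\lambda_0$ such that*

$$\mathbb P_\beta\big(\|\hat\beta-\beta\|_1\ge cs\lambda_0\big)\ge1/2,$$

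*where $c>0$ depends only on $K$.*

For the designs of Proposition 2(ii), and when also $s\lambda_0\le D/2$, Theorems 1 and 5 identify $s\lambda_0$ as the minimax rate over images with at most $2s$ jumps and $l_1$ norm at most $D$.

Second, both the choice of penalty and the smaller value of $\lambda_1$ are needed.

**Theorem 6:** *There are absolute constants $c,k_0>0$ with the following property. Let $x\sim N(0,I)$ and $\beta^*=1_Q/k$, where $Q\subset\Omega$ is a cube with $k\ge k_0$ voxels. Suppose that $k^{8/3}\log m\le n\le m$. With probability at least $1-1/n$,*

$$\|\tilde\beta-\beta^*\|_1\ge ck\lambda_0$$

*holds simultaneously for every GN minimizer with $\lambda_1,\lambda_2,\lambda_3\ge0$ and every TV minimizer with $\lambda_1\ge\lambda_0$.*

In this model Assumption B and (4) hold under the tuning of (6) when $k$ is large, so TV attains $O(k^{2/3}\lambda_0)$. Hence GN is worse by a factor of at least $ck^{1/3}$, even if it is tuned with knowledge of $\beta^*$. The tuning rule of [3] has $\lambda_1\ge\lambda_0$ and loses the same factor.

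Third, eigenvalue conditions alone cannot give Theorem 1.

**Proposition 7:** *For arbitrarily large $k$ there are a Gaussian design with $I/2\preceq\Sigma\preceq3I/2$ and an image with $\|\beta^*\|_1\le1$, $k^*\le2k$ and $s^*=12k^{2/3}$ such that the following holds. For $\lambda_1=\lambda_2=0$ and $\lambda_3=C_0\lambda_0$, with $C_0$ any large constant, the TV estimator satisfies $\|\tilde\beta-\beta^*\|_1\ge\lambda_3k^{5/6}$ with probability tending to one as $n\to\infty$.*

### D. Accuracy of the Selected Regions

Let $B_l=\min_{j\in I^*}|\beta_j^*|$ and $\hat I=\{j:|\tilde\beta_j|>B_l/2\}$.

**Corollary 8:** *On the event of Theorem 1,*

$$|I^*\setminus\tilde I|\le C\Gamma/B_l,\qquad|\hat I\triangle I^*|\le2C\Gamma/B_l,\qquad|\tilde I\setminus I^*|\le(C\Gamma/\lambda_3)^{3/2}.$$

Each voxel in the first two sets contributes at least $B_l$ and $B_l/2$, respectively, to the $l_1$ error. The third bound is isoperimetry. It shows that TV controls the size of the selected region even when $\lambda_1=0$.

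## III. Discussion

Three conclusions follow from these results.

- Under short-range dependence, the $l_1$ error of TV is controlled by the surface area of the true regions, at the minimax rate.
- The advantage of TV over GN reported in [3] can be a power of the region size.
- The gain requires a light $l_1$ penalty, because that penalty biases every active voxel.

Our design conditions are not implied by the restricted eigenvalue condition of [3], and Proposition 7 shows that some additional condition is necessary. Long-range correlation, such as equicorrelation on growing blocks, is not covered. The gain also requires $s^*\ll k^*$, as for piecewise constant maps. The constants have not been optimized.

## Appendix A: Proof of Theorem 1

Write $\lambda=\lambda_3$, $M=m\vee n$ and $\Delta=\tilde\beta-\beta^*$. Let $R=\mathbb ER_n$, and let $G_n$ and $G$ be the gradients of $R_n$ and $R$. Constants $c,C$ may change between lines, but do not depend on $C_0$ or $c_0$. We take $C_0\ge1$ large and $c_0<1/2$ small. In particular, $n\ge\log M$.

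Call an event *likely* if it fails with probability at most $2M^{-10}$. The proof intersects at most $m^2+4$ likely events, so the total failure probability is at most $1/n$.

We use the coarea formula $\int_0^\infty\operatorname{per}\{|v|>t\}\,dt=\|\nabla|v|\|_1\le\|\nabla v\|_1$ and the inequalities

$$\|v\|_2\le\|\nabla v\|_1\le6\|v\|_1,\qquad\|\nabla v\|_2^2\le12\|v\|_2^2.$$

The first follows from $|v|=\int_0^\infty1_{\{|v|>t\}}dt$, isoperimetry and coarea. The optimality conditions are

$$G_n(\tilde\beta)+\lambda_1z+2\lambda_2\tilde\beta+\lambda\nabla^Tp=0,\tag{7}$$

where $z$ and $p$ are subgradients of the $l_1$ norm at $\tilde\beta$ and $\nabla\tilde\beta$.

### A. Preliminary Bounds

The next three lemmas use standard methods. The first is a form of the Haar coefficient bound used in [20]. Put $\|w\|_*=\sup\{\langle w,v\rangle:\|\nabla v\|_1\le1\}$.

**Lemma 9:** *There is a set $\mathcal A$ of at most $m^2$ vectors of Euclidean norm at most one such that $\|w\|_*\le8\max_{a\in\mathcal A}|\langle w,a\rangle|$ for all $w$.*

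*Proof:* Let $J=\lceil\log_2m\rceil$. Take the vectors $|Q|^{-1/2}1_{Q\cap\Omega}$, where $Q$ is a dyadic cube of side $2^j$, $0\le j\le J$, that meets $\Omega$. There are at most $m(J+1)\le m^2$ of them.

Let $P_j$ average over the dyadic cubes of side $2^j$. Averaging one coordinate at a time gives $\|v-P_jv\|_1\le2^j\|\nabla v\|_1$. Now write

$$v=\sum_{j<J}P_j(v-P_{j+1}v)+P_Jv.$$

Expand the term of level $j$ in the functions $|Q|^{-1/2}1_Q$ of that level, and restrict to $\Omega$. The absolute values of the coefficients sum to at most

$$\sum_{j<J}2^{-3j/2}2^{j+1}\|\nabla v\|_1+m^{-3/2}\|v\|_1\le8\|\nabla v\|_1.\qquad\blacksquare$$

**Lemma 10:** *Let $f(t)=f(t;x,y)$ be Lipschitz in $t$ with constant $Z(x,y)$, where $\|Z\|_{\psi_2}\le1$. Let $\mathbb P_n$ denote the sample average. For fixed $T>0$, on a likely event,*

$$\sup_{\|\nabla v\|_1\le T}|(\mathbb P_n-\mathbb E)(f(xv)-f(0))|\le C\lambda_0T.$$

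*If also $\|f(0)\|_{\psi_2}\le1$, the supremum of $|(\mathbb P_n-\mathbb E)f(xv)|$ is at most $C\lambda_0(1+T)$ on a likely event.*

*Proof:* Put $q=10\log M$, and let $\varepsilon_i$ be independent random signs. The contraction inequality [21, Th. 4.12] states that applying 1-Lipschitz maps vanishing at zero to the coordinates $t_i$ increases the $L_q$ norm of $\sup_t|\sum_i\varepsilon_it_i|$ by at most a factor of two. With symmetrization and Lemma 9, it bounds the $L_q$ norm of the first supremum by

$$32T|\mathcal A|^{1/q}\max_{a\in\mathcal A}\Big\|\frac1n\sum_i\varepsilon_iZ_i\,x_ia\Big\|_{L_q}\le CT\Big(\sqrt{q/n}+q/n\Big).$$

The last step is Bernstein's inequality for subexponential variables. Markov's inequality gives the first claim with failure probability $e^{-q}$. The second follows by adding the sub-Gaussian tail bound for $(\mathbb P_n-\mathbb E)f(0)$. ∎

Put $V=\|\nabla\beta^*\|_1+(\lambda'/\lambda)\|\beta^*\|_1$. The total penalty at $\beta^*$ is at most $\lambda V$, and

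$$\|\beta^*\|_2\le V\le7\|\beta^*\|_1,\qquad\lambda V\le2B_u\Gamma.\tag{8}$$

Under Assumption B we have $\|\beta^*\|_2\le D$, and (4) gives

$$\lambda\min(\Gamma,V)\le2c_0\|\beta^*\|_2^2.\tag{9}$$

In that case write $\langle a,b\rangle_\Sigma=a^T\Sigma b$ and $\tau=\|\beta^*\|_\Sigma\le KD$. With $N$ standard normal, put $h^*=\mathbb E\sigma'(\tau N)$ and $h_1=\mathbb E[N^2\sigma'(\tau N)]$. Both are at least $c$. Conditioning on $x\beta^*$ gives $H=h^*\Sigma+(h_1-h^*)\tau^{-2}\Sigma\beta^*\beta^{*T}\Sigma$. Hence $H\succeq cI$ and $H\beta^*=h_1\Sigma\beta^*$.

**Lemma 11:** *Let $T=\min(8V,C_1\Gamma)$, for a suitable constant $C_1$. On a likely event, $\|\nabla\Delta\|_1\le T$ and $\|\Delta\|_2^2\le C\lambda T$. This does not require locality.*

*Proof:* We use localization by convexity, as in [22]. Put $\mathcal E(v)=R(\beta^*+v)-R(\beta^*)$. Taylor's formula gives $\mathcal E(v)\ge v^THv/2-C\|v\|_2^3$. By convexity, $\mathcal E(v)\ge c\min(\|v\|_2^2,\|v\|_2)$.

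Apply Lemma 10 to $f(t)=\ell(y(x\beta^*+t))$, with $C_0$ so large that its bound is at most $\lambda T/8$. If $F(\beta^*+v)\le F(\beta^*)$ and $\|\nabla v\|_1\le T$, then

$$\mathcal E(v)+\lambda\|\nabla v\|_1\le\lambda T/8+\min\{2\lambda V,\ 8\sqrt{\lambda\Gamma}\,\|v\|_2\}.\tag{10}$$

The first entry of the minimum comes from the triangle inequality. For the second, the penalty decreases by at most $2\lambda\|(\nabla v)_{S^*}\|_1+\lambda'\|v_{I^*}\|_1-\lambda\|\nabla v\|_1$, and we apply Cauchy–Schwarz and $\lambda'\le\lambda$.

Under Assumption A, $\|v\|_2\le T\le56D$. Under Assumption B, $\|v\|_2\le1$: otherwise (9) and (10) give $c\|v\|_2\le C\sqrt{c_0}\|v\|_2$, which fails for small $c_0$. In both cases $\mathcal E(v)\ge c'\|v\|_2^2$, with $c'$ independent of $C_1$.

Take $C_1=128/c'$. Use the first entry of the minimum if $T=8V$, and otherwise the second together with Young's inequality. This gives

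$$\mathcal E(v)/2+\lambda\|\nabla v\|_1\le3\lambda T/8.$$

If $\|\nabla\Delta\|_1>T$, convexity allows $v=T\Delta/\|\nabla\Delta\|_1$, a contradiction. We may therefore take $v=\Delta$. ∎

### B. Testing Against the Sign of the Error

**Lemma 12:** *Let $A\succeq\kappa_1I$ be $\Lambda_1$-local, with $\kappa_1>0$. Let $0<\theta\le2$, $e=\tilde\beta-\theta\beta^*$ and $u=\operatorname{sign}(e)$, where $\operatorname{sign}(0)=0$. If*

$$|\langle G_n(\tilde\beta)-Ae,u\rangle|\le\tfrac\lambda2\|\nabla u\|_1+\eta,\tag{11}$$

*then*

$$\frac{\kappa_1}2\|e\|_1+\frac\lambda4\|\nabla u\|_1\le4\Gamma+\eta+\frac{2\Lambda_1^2}\lambda\|e\|_2^2+\frac{\Lambda_1^2}{2\kappa_1}\|\nabla e\|_1.$$

*Moreover, $\operatorname{per}(\tilde I\setminus I^*)\le\|\nabla u\|_1+s^*$.*

*Proof:* On edges outside $S^*$ we have $\nabla\tilde\beta=\nabla e$, and a nonzero entry of $\nabla u$ has the sign of the corresponding entry of $\nabla e$. Entries of $\nabla u$ have magnitude at most two. Thus $\langle p,\nabla u\rangle\ge\|\nabla u\|_1-4s^*$.

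Similarly, $\langle z,u\rangle\ge-k^*$ and $\langle\tilde\beta,u\rangle\ge-2B_uk^*$. Taking the inner product of (7) with $u$ and using (11), we obtain

$$\langle Ae,u\rangle+\tfrac\lambda2\|\nabla u\|_1\le4\Gamma+\eta.\tag{12}$$

With $\omega$ from (3),

$$\langle Ae,u\rangle=\langle\omega,|e|\rangle+\langle e,(A-\operatorname{diag}\omega)u\rangle.$$

Since $\|\nabla u\|_1=\operatorname{per}\{e>0\}+\operatorname{per}\{e<0\}$, the last term has magnitude at most

$$\Lambda_1\|e\|_2\sqrt{2\|\nabla u\|_1}\le\tfrac\lambda4\|\nabla u\|_1+2\Lambda_1^2\|e\|_2^2/\lambda.$$

The entries of $\omega$ need not be positive. However, for every $E\subset\Omega$,

$$\langle\omega,1_E\rangle\ge\kappa_1|E|-\Lambda_1\sqrt{|E|\operatorname{per}(E)}\ge\frac{\kappa_1}2|E|-\frac{\Lambda_1^2}{2\kappa_1}\operatorname{per}(E).$$

Integrating over $E=\{|e|>t\}$ gives $\langle\omega,|e|\rangle\ge\kappa_1\|e\|_1/2-\Lambda_1^2\|\nabla e\|_1/(2\kappa_1)$. Substitution in (12) proves the first claim.

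Finally, $\tilde I\setminus I^*=\operatorname{supp}(u)\setminus I^*$, and $\operatorname{per}(E\setminus E')\le\operatorname{per}(E)+\operatorname{per}(E')$. ∎

### C. Completion Under Assumption A

Here $T\le56D$. Apply Lemma 10 to $f(t)=\ell'(y(x\beta^*+t))\,yxa$ for each $a\in\mathcal A$. For large $C_0$, Lemma 9 gives

$$\|G_n(\tilde\beta)-G(\tilde\beta)\|_*\le C\lambda_0(1+T)\le\lambda/4.$$

Let $u=\operatorname{sign}(\Delta)$. Isoperimetry gives $\|u\|_2\le\|\nabla u\|_1^{3/4}$. Since $G(\beta)=\mathbb E[(\sigma(x\beta)-\sigma(x\beta^*))x^T]$, Taylor's formula and the inequalities of Hölder and Young yield

$$|\langle G(\tilde\beta)-H\Delta,u\rangle|\le C\|\Delta\|_2^2\|u\|_2\le C\lambda T\|\nabla u\|_1^{3/4}\le\tfrac\lambda4\|\nabla u\|_1+C\lambda T^4.$$

Thus (11) holds with $A=H$, $\theta=1$ and $\eta=C\lambda T^4\le C\Gamma$. Lemmas 11 and 12 give (5). ∎

### D. Completion Under Assumption B

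Now $T$ may be large, so the preceding linearization is too crude. We use a different representation of the gradient.

The vectors $\xi_i=y_ix_i$ have density $\pi(\xi)$ proportional to $\exp(-\xi\Sigma^{-1}\xi^T/2-\ell(\xi\beta^*))$. Define

$$\zeta_i=\xi_i+\ell'(\xi_i\beta^*)\beta^{*T}\Sigma,\qquad g(\beta)=\frac1n\sum_i\ell'(\xi_i\beta)\zeta_i^T,\qquad\nu(\beta)=\frac1n\sum_i\ell'(\xi_i\beta)\ell'(\xi_i\beta^*).$$

With $h(\beta)=\mathbb E\sigma'(x\beta)$, we have

$$G_n(\beta)=g(\beta)-\nu(\beta)\Sigma\beta^*,\qquad\mathbb Eg(\beta)=h(\beta)\Sigma\beta,\qquad\mathbb E\nu(\beta)=h^*.\tag{13}$$

The second identity is integration by parts, since $\zeta^T$ equals $-\Sigma$ times the gradient of $\log\pi$. The third follows by summing over $y=\pm1$. The derivative of $w\mapsto\mathbb E\sigma'(\sqrt wN)$ is $\frac12\mathbb E\sigma'''(\sqrt wN)$, so

$$|h(\tilde\beta)-h^*|\le C\big(|\langle\beta^*,\Delta\rangle_\Sigma|+\|\Delta\|_\Sigma^2\big).\tag{14}$$

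**Lemma 13:** *Fix a subspace $\Pi$ of dimension at most two. On a likely event, for every minimizer with $\|\tilde\beta\|_\Sigma\le2\tau$ and every $v\in\Pi$ with $\langle v,\tilde\beta\rangle_\Sigma=0$,*

$$|\langle g(\tilde\beta),v\rangle|\le C\lambda_0\|v\|_\Sigma.$$

*Proof:* First fix a deterministic $w\in\Pi$ with $\|w\|_\Sigma=1$. Let $\beta^w$ minimize $F$ on the hyperplane $\langle w,\beta\rangle_\Sigma=0$. Put $t_i=\xi_iw$ and $\xi_i^\perp=\xi_i-t_iw^T\Sigma$.

On this hyperplane, $\xi_i\beta=\xi_i^\perp\beta$. The weights $\ell'(\xi_i\beta^w)\in[-1,0]$ are unique by strict convexity of $\ell$, and they are functions of $(\xi_j^\perp)_{j\le n}$ alone.

Given these vectors, the $t_i$ are independent, with densities proportional to $e^{-U_i}$, where

$$U_i(t)=t^2/2+\ell(\xi_i^\perp\beta^*+t\langle w,\beta^*\rangle_\Sigma).$$

We have $U_i'(t_i)=\zeta_iw$ and $U_i''\le b:=1+\tau^2/4$. For real $\alpha$, Taylor's formula gives

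$$\alpha U_i'(t)-U_i(t)\le b\alpha^2/2-U_i(t-\alpha).$$

Exponentiating and integrating bounds the conditional mean of $e^{\alpha\zeta_iw}$ by $e^{b\alpha^2/2}$. Consequently,

$$\mathbb P\big(|\langle g(\beta^w),w\rangle|>t\big)\le2e^{-nt^2/(2b)}.$$

Let $\epsilon=M^{-10}$, and take an $\epsilon$-net of the $\Sigma$-unit sphere of $\Pi$ with at most $7/\epsilon$ points. On a likely event, $|\langle g(\beta^w),w\rangle|\le C\lambda_0$ at every net point and $\max_i\|x_i\|_2\le CM$. On this event $F$ is $CM$-Lipschitz on the ball $\|\beta\|_\Sigma\le2\tau$.

Now let $v$ be as in the statement, with $\|v\|_\Sigma=1$, and let $w$ be a net point within distance $\epsilon$. The $\Sigma$-orthogonal projection onto the hyperplane of $w$ moves $\tilde\beta$ by at most $2\tau\epsilon$ and keeps it in the ball. Hence $F(\beta^w)-F(\tilde\beta)\le CM\epsilon$.

On the other hand, (7), convexity of the penalty and $0\le\ell''\le1/4$ give, for every $\beta$,

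$$F(\beta)-F(\tilde\beta)\ge R_n(\beta)-R_n(\tilde\beta)-\langle G_n(\tilde\beta),\beta-\tilde\beta\rangle\ge\frac2n\sum_i\big(\ell'(\xi_i\beta)-\ell'(\xi_i\tilde\beta)\big)^2.$$

Therefore $\|g(\beta^w)-g(\tilde\beta)\|_2\le CM\sqrt{M\epsilon}$. Also $\|g(\tilde\beta)\|_2\le CM$. Thus $\langle g(\tilde\beta),v\rangle$ and $\langle g(\beta^w),w\rangle$ differ by at most $CM^{-3}\le C\lambda_0$. ∎

We finish in three steps.

*Step 1: the gradient.* Since $\Gamma\ge\lambda$ and $V\ge\|\beta^*\|_2$, inequality (9) implies $\lambda\le\sqrt{2c_0}\|\beta^*\|_2$. It also gives $\lambda T\le Cc_0\tau^2$. With Lemma 11,

$$\|\Delta\|_\Sigma\le C\sqrt{c_0}\,\tau\le\tau/2,\qquad\delta:=\lambda(1+T)/\tau\le C\sqrt{c_0}.\tag{15}$$

In particular, $\langle\tilde\beta,\beta^*\rangle_\Sigma\ge\tau^2/2$. Define

$$\mu=\frac{\langle g(\tilde\beta),\beta^*\rangle}{\langle\tilde\beta,\beta^*\rangle_\Sigma},\qquad v_a=a-\frac{\langle\tilde\beta,a\rangle_\Sigma}{\langle\tilde\beta,\beta^*\rangle_\Sigma}\beta^*\quad(a\in\mathcal A).$$

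The vector $v_a$ lies in the fixed subspace $\operatorname{span}(a,\beta^*)$, is $\Sigma$-orthogonal to $\tilde\beta$, and has $\|v_a\|_\Sigma\le4K$. Moreover, $\langle g(\tilde\beta)-\mu\Sigma\tilde\beta,a\rangle=\langle g(\tilde\beta),v_a\rangle$. Write $\tilde\nu=\nu(\tilde\beta)$. Lemmas 9 and 13 and (13) give

$$\|G_n(\tilde\beta)-\Sigma(\mu\tilde\beta-\tilde\nu\beta^*)\|_*\le C\lambda_0\le\lambda/2.\tag{16}$$

*Step 2: the two scalars.* Apply Lemma 10 to $\ell'(y(x\beta^*+t))$ multiplied by each of $\zeta\beta^*/\tau$, $\ell'(\xi\beta^*)$ and $\xi\beta^*/\tau$. These multipliers have bounded sub-Gaussian norms. Using (13) and $\tau\le KD$, we get

$$|\mu-h(\tilde\beta)|+|\tilde\nu-h^*|+|\langle G_n(\tilde\beta)-G(\tilde\beta),\beta^*\rangle|\le C\delta.\tag{17}$$

Also $\|\Delta\|_2^2\le C\lambda T\le C\delta$. By (14) and (15),

$$|\mu-h^*|+|\tilde\nu-h^*|\le C(\delta+|\langle\beta^*,\Delta\rangle_\Sigma|)\le C\sqrt{c_0}.$$

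For small $c_0$, it follows that $c\le\mu\le C$, that $\theta:=\tilde\nu/\mu$ lies in $(0,2]$, and that

$$|\theta-1|\le C(\delta+|\langle\beta^*,\Delta\rangle_\Sigma|).\tag{18}$$

Testing (7) against $\beta^*$ gives $|\langle G_n(\tilde\beta),\beta^*\rangle|\le C\lambda V$, because $\|\tilde\beta\|_2\le C\|\beta^*\|_2$. Taylor's formula gives $|\langle G(\tilde\beta)-H\Delta,\beta^*\rangle|\le C\|\Delta\|_2^2\le C\delta$. Since $H\beta^*=h_1\Sigma\beta^*$, (17) now yields

$$|\langle\beta^*,\Delta\rangle_\Sigma|\le C(\lambda V+\delta).$$

Insert this in (18). Using $T\le8V$, (2), (8) and Assumption B, we obtain

$$|\theta-1|\,\|\beta^*\|_1\le C(\lambda+\lambda V)\frac{\|\beta^*\|_1}{\|\beta^*\|_2}\le C(\lambda\sqrt{k^*}+2D\Gamma)\le C\Gamma.\tag{19}$$

Alternatively, apply Cauchy–Schwarz in (18). Since $\lambda\le\Gamma$ and $\lambda T\le C\min(1,\lambda\Gamma)$,

$$|\theta-1|\,\|\beta^*\|_2\le C(\lambda+\lambda T+\|\Delta\|_2)\le C\sqrt{\lambda\Gamma}.\tag{20}$$

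*Step 3: conclusion.* Put $e=\tilde\beta-\theta\beta^*$. Lemma 11, (19) and (20) give $\|\nabla e\|_1\le C\Gamma$ and $\|e\|_2^2\le C\lambda\Gamma$. By (16), Lemma 12 applies with $A=\mu\Sigma$ and $\eta=0$. It gives $\|e\|_1\le C\Gamma$ and the perimeter bound. Adding (19) proves (5). ∎

## Appendix B: Remaining Proofs

### A. Proof of Proposition 2

(i) Let $\omega$ be the vector of row sums of $A$. Then

$$((A-\operatorname{diag}\omega)1_E)_j=\sum_lA_{jl}(1_E(l)-1_E(j)).$$

Apply Minkowski's inequality and $\|1_E(\cdot-z)-1_E\|_2^2\le\|z\|_1\operatorname{per}(E)$.

(ii) The residue classes modulo $r+1$ split the voxels into $(r+1)^3$ families of independent variables. Hoeffding's inequality within each family gives the sub-Gaussian bound. Since $|x\beta^*|\le LD$, we have $H\succeq\sigma'(LD)\kappa_0I$.

The part of $H$ with $\|j-l\|_\infty\le2r$ is local by (i). For any other pair, write $x\beta^*=Y+Y_j+Y_l$, where $Y_j$ collects the terms within distance $r$ of $j$. Then $|Y_j|\le Lb_j$, where $b_j=\sum_{\|i-j\|_\infty\le r}|\beta_i^*|$.

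The centered variable $x_j$ is independent of $(Y,Y_l,x_l)$, and likewise with $j$ and $l$ exchanged. Hence

$$H_{jl}=\mathbb E\,x_jx_l\big[\sigma'(Y+Y_j+Y_l)-\sigma'(Y+Y_j)-\sigma'(Y+Y_l)+\sigma'(Y)\big].$$

Thus $|H_{jl}|\le L^4b_jb_l$, and the absolute values of these entries sum to at most $L^4(2r+1)^6D^2$. This part satisfies (3) with $\omega=0$. A sum of local matrices is local. ∎

### B. Proof of Theorem 5

A nonzero image has at least six jumps, so $r=\lfloor s/6\rfloor\ge s/12$. For $m\ge4r$, the sparse Varshamov–Gilbert lemma [23, Lemma 4.10] provides a set $\mathcal W$ of binary vectors with $r$ ones, at mutual Hamming distance at least $r/2$, such that $\log|\mathcal W|\ge cr\log(m/r)$. Here $\log(m/r)\ge\frac14\log m$.

Consider the images $\beta^\circ+\epsilon\lambda_0w$, $w\in\mathcal W$, where $0<\epsilon\le1$. Each has at most $2s$ jumps. Since $\ell''\le1/4$, the Kullback–Leibler divergence between any two sample laws is at most $K^2\epsilon^2r\log(m)/4$.

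For small $\epsilon$ and large $m$, Fano's inequality gives a testing error of at least $1/2$. The images are $\epsilon\lambda_0r/2$-separated in $l_1$, which proves the claim. ∎

### C. Proof of Theorem 6

Here $\lambda_0\le k^{-4/3}$. Fix a small absolute $\epsilon>0$, and take $k_0\ge\epsilon^{-2}$ large. The constants $c,C$ below do not depend on $\epsilon$. We first specify events that do not involve the tuning parameters.

Put $W=G_n(\beta^*)$. On likely events, $|\langle W,1_Q\rangle|\le C\sqrt k\lambda_0\le C\epsilon k\lambda_0$ and $\nu(\beta^*)\ge c$. Lemma 10, applied to each coordinate, also gives

$$\sup_{\|v\|_1\le\epsilon}\|G_n(\beta^*+v)-G(\beta^*+v)-W\|_\infty\le C\epsilon\lambda_0.\tag{21}$$

Since $k\le m^{3/8}$, at least $m/2$ voxels are neither in $Q$ nor adjacent to it. Given the labels and the design columns in $Q$, their coordinates $W_j$ are independent $N(0,\nu(\beta^*)/n)$ variables.

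For large $m$, a standard normal variable exceeds $\sqrt{\log(m)/2}$ with probability at least $m^{-1/3}$. By Chernoff's bound, except with probability $e^{-m^{2/3}/16}$, there is a set $E_0$ of $k$ such voxels with

$$\|W_{E_0}\|_1\ge ck\lambda_0.\tag{22}$$

All these events hold together with probability at least $1-1/n$.

Suppose that a minimizer has $\|\Delta\|_1\le\epsilon k\lambda_0$, which is at most $\epsilon k^{-1/3}$. By (13), $G(\tilde\beta)=h(\tilde\beta)\Delta+(h(\tilde\beta)-h^*)\beta^*$. Then (14) gives $\|G(\tilde\beta)\|_1\le C\|\Delta\|_1$. With (21), every set $E$ of $k$ voxels satisfies

$$\|(G_n(\tilde\beta)-W)_E\|_1\le C\epsilon k\lambda_0.\tag{23}$$

In particular, $|\langle G_n(\tilde\beta),1_Q\rangle|\le C\epsilon k\lambda_0$. At most $k\|\Delta\|_1\le\epsilon k$ voxels of $Q$ have $\tilde\beta_j\le0$, so $\langle z,1_Q\rangle\ge k/2$. Also $\langle\tilde\beta,1_Q\rangle\ge1/2$.

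*TV penalty.* Of the $6k^{2/3}$ boundary edges of $Q$, at most $k\|\nabla\Delta\|_1\le6\epsilon k^{2/3}$ lose the sign of the true jump. Hence $\langle p,\nabla1_Q\rangle\ge0$. Testing (7) against $1_Q$ gives $\lambda_1\le C\epsilon\lambda_0$. For small $\epsilon$, this excludes $\lambda_1\ge\lambda_0$.

*GN penalty.* The optimality conditions are (7) with $p=2\nabla\tilde\beta$. We have $\langle\nabla\tilde\beta,\nabla1_Q\rangle\ge6k^{-1/3}-6\|\Delta\|_1\ge3k^{-1/3}$. Testing against $1_Q$ gives

$$\lambda_1k/2+\lambda_2+6\lambda_3k^{-1/3}\le C\epsilon k\lambda_0\le C\epsilon k^{-1/3}.$$

Thus $\lambda_1\le C\epsilon\lambda_0$ and $\lambda_2,\lambda_3\le1$. Both $\beta^*$ and $\nabla^T\nabla\beta^*$ vanish on $E_0$, so the optimality conditions there imply

$$\|G_n(\tilde\beta)_{E_0}\|_1\le k\lambda_1+C\|\Delta\|_1\le C\epsilon k\lambda_0.$$

Together with (23), this contradicts (22) for small $\epsilon$. ∎

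### D. Proof of Proposition 7

Let $Q$ be a cube with $k$ voxels. Let $P$ consist of $k^{2/3}$ further voxels, adjacent neither to each other nor to $Q$. Put $e_Q=k^{-1/2}1_Q$, $e_P=k^{-1/3}1_P$ and

$$\Sigma=I+\tfrac12(e_Qe_P^T+e_Pe_Q^T),\qquad\beta^*=a1_{Q\cup P},\quad a>0.$$

The span of $e_Q$ and $e_P$ is invariant under $H$, and $H\to\Sigma/4$ as $a\to0$. Hence $H^{-1}e_Q=\alpha e_Q-\gamma e_P$, with $(\alpha,\gamma)\to(16/3,8/3)$. Fix $a\le1/(2k)$ so small that $\alpha\le6$ and $\gamma\ge2$.

Let $n\to\infty$ with everything else fixed. Lemma 11 gives $\Delta=O_P(\lambda_3)$, and $G_n(\beta^*)=O_P(n^{-1/2})=o_P(\lambda_3)$. Taylor's formula and the law of large numbers give $G_n(\tilde\beta)=H\Delta+o_P(\lambda_3)$.

With probability tending to one, all true jumps keep their signs. Then (7) gives $\langle G_n(\tilde\beta),e_Q\rangle=-6\lambda_3k^{1/6}$ and $\langle G_n(\tilde\beta),e_P\rangle=-6\lambda_3k^{1/3}$. Therefore

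$$\langle\Delta,e_Q\rangle\ge\lambda_3\big(12k^{1/3}-36k^{1/6}+o_P(1)\big).$$

For large $k$, the claim follows from $\|\Delta\|_1\ge\sqrt k\,\langle\Delta,e_Q\rangle$. ∎
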